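# The optimal distribution of the delay time in sequential monitoring of linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear process is monitored for a change in the mean after a training period of length $m$. We determine the asymptotically best distribution of the delay time among all procedures with controlled probability of false alarm. One procedure attains it, although it estimates the mean, the filter and the innovation density and knows neither the date nor the size of the change. We assume i.i.d. innovations with a Lipschitz score, a bounded and smooth response of the residuals to a unit step, and change dates polynomial in $m$. Optimality holds at all but a vanishing fraction of the dates, for delays in a range set by the accuracy of the estimates.

For a change at a date of order $n$, the optimal delay is the first passage time over $\log n+O(\log\log n)$ of the log-likelihood ratio reflected at a logarithmic curve. For normal innovations and delays up to $n^{1-c}$, the procedure stays optimal without the smoothness assumption. We compute the optimal limit laws for some fractional models. They need not be normal, and they include every law that Fremdt obtained for Page's CUSUM.

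## 1 Introduction

The classical optimality theory for the CUSUM of Page (1954) compares expected delays under a constraint on the average run length (Lorden, 1971; Moustakides, 1986). In the framework of Chu et al. (1996), the model is instead estimated from a training sample, and the probability of ever raising a false alarm is controlled. Procedures of this kind are compared through the distribution of their delay.

Aue and Horváth (2004) proved asymptotic normality of the delay for the ordinary CUSUM. Fremdt (2014) showed that a detector of Page's type has the limits
$$-\sup_{u\le t\le 1}W(t),\qquad 0\le u\le 1,\tag{1.1}$$
where $W$ is a Wiener process and $u$ depends on the date and size of the change. Further results of this kind are due to Aue et al. (2015), Kirch and Stoehr (2022) and Boniece et al. (2025). Each concerns particular detectors. They leave open how good a delay distribution can be, and whether one procedure can be best at all quantiles, dates and sizes.

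The optimality results known to us in this direction concern the order or the leading constant of the delay. Yu et al. (2023) and Bastian and Kutta (2025) attain the logarithmic order. Saha and Ramdas (2026) and Bhattacharyya and Ramdas (2026) obtain first-order optimality for independent data. For dependent or nonstationary data the standard tool is the information bound of Lai (1998). Its extensions by Liang et al. (2023) and Huang et al. (2026) are also of first order, and they require the Kullback–Leibler information to grow faster than logarithmically.

We answer both questions for a class of linear processes with i.i.d. innovations, specified in (A1)–(A5) below. The optimal delay is described, path by path, by Page's recursion with its floor at zero replaced by the floor $\log(j+1)$, where $j$ is the time since the change. No growth condition on the information is needed. When the floor is negligible, the optimal limit law in our examples is normal. When it is not, the laws (1.1) reappear, now as bounds for all procedures.

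Several ingredients are borrowed.

- Matching residuals with the signature of a step is standard (Apley and Shi, 1999). So is summing likelihood ratios over dates (Shiryaev, 1963; Roberts, 1966).
- The floor is a relative of the scale penalty of Dümbgen and Spokoiny (2001). Estimating the score follows the idea of Stone (1975).
- Our lower bound is modelled on the spine argument for branching random walks (Lyons, 1997).
- The critical constant in Section 3 corresponds to those of Davis and Monroe (1984) for a randomly started square-root signal and of Arias-Castro et al. (2008) for paths in a tree.
- A convexity step for normal innovations is an elementary relative of the anticoncentration theorem of Eldan and Lee (2018).

Section 2 contains the model, the procedure and the main results. Section 3 derives explicit limit laws. All proofs are in the appendix.

## 2 Optimal distribution of the stopping times

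We observe
$$X_i=\mu+\varepsilon_i+\Delta\,1\{i\ge m+k\},\qquad \varepsilon_i=\xi_i+\sum_{j=0}^{i-1}\psi_jz_{i-j},\qquad i\ge1.\tag{2.1}$$
Here $\psi_0=1$ and the $z_i$ are i.i.d. with a fixed density $f$. The sequence $(\xi_i)$ carries the initial conditions and is independent of $(z_i)_{i\ge1}$. Both $\Delta$ and $(\psi_j)$ may depend on $m$, and limits refer to $m\to\infty$. We write $P_k$ for a change at date $k\geq1$ and $P_\infty$ for no change.

Let $\psi(x)=\sum\psi_jx^j$ and $\varphi(x)=1/\psi(x)=\sum\varphi_jx^j$ as formal power series. Applying the filter $\varphi$ turns the step into the *signature*
$$s_j=\Delta a_j,\qquad a_j=\varphi_0+\dots+\varphi_j .$$
We put $s_j=0$ for $j<0$. Let $K\ge1$ be a known constant.

**(A1)** $f>0$, and $g=\log f$ has a derivative with Lipschitz constant at most $K$.

**(A2)** $1/m\le|\Delta|\le K$, and $|s_j|\le K$ for all $j$.

**(A3)** $n/2\le k\le n$, where $n=n_m$ satisfies $\log n\asymp\log m$.

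Assumption (A1) covers normal, logistic and Student densities. Throughout, $\ell=\log n$, and $I=Eg'(z_1)^2$ is the Fisher information.

From $X_1,\dots,X_m$ we compute estimates $\hat\mu$, $(\hat\varphi_j)$ and $\hat f$, where $\hat f$ is a density satisfying (A1). Put
$$\hat z_i=\sum_{j<i}\hat\varphi_j(X_{i-j}-\hat\mu),\qquad \hat a_j=\hat\varphi_0+\dots+\hat\varphi_j .$$
Let $\hat z_i^0$ be the value of $\hat z_i$ when $\Delta=0$. Let $F$ and $\hat F$ be the distribution functions of $f$ and $\hat f$.

**(A4)** There are known nondecreasing functions $\rho_m$, with $1/m\le\rho_m(0)=O(m^{-c})$ for some $c>0$, such that with probability tending to one
$$\int|\hat F-F|\le\rho_m(0),\qquad |\hat a_t-a_t|\le\rho_m(t)\ \ (t\ge0),\qquad |\hat z^0_{m+t}-z_{m+t}|\le\rho_m(t)\ \ (t\ge1).$$

The procedure will be analysed for delays up to any integer $D_m\geq 1$ with
$$\rho_m(n+D_m)^2\,D_m\log m\le1.\tag{2.2}$$
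Proposition 3.1 verifies (A4) for ARMA and fractional models. There one may take $D_m=\lfloor m/(\log m)^{10}\rfloor$.

Some of the results also require a smooth signature.

**(A5)** There is a constant $K'$ such that, for all $m$ and all $1\le q\le h<N$,
$$\sum_{j=h}^{N-1}(a_j-a_{j-q})^2\le K'\,\frac qh\sum_{j=0}^{N-1}a_j^2 .$$

**Remark 2.1.** Every nonnegative nonincreasing sequence $(a_j)$ satisfies (A5) with $K'=1$. Indeed, $(a_j-a_{j-q})^2\le a_{j-q}^2-a_j^2$. Hence the left side is at most $\sum_{j=h-q}^{h-1}a_j^2\le (q/h)\sum_{j<h}a_j^2$.

We now define the procedure. Write $[y]_B$ for $y$ truncated to $[-B,B]$. Let $\hat g$ be a primitive of $[\hat f'/\hat f]_B$ with $B=(\log m)^{2/3}$. For a candidate date $\nu\ge1$ put
$$L_\nu=\lceil\log(m+\nu)\rceil,\qquad \Theta_\nu=\{\pm e^{i/L_\nu}:\ i\in\mathbb Z,\ |i|\le L_\nu^2\}.$$
For a candidate size $\theta\in\Theta_\nu$ and $t\ge\nu-1$, put $u_j=[\theta\hat a_j]_K$ and
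$$Q_{\nu,\theta}(t)=\sum_{i=\nu}^t\Big\{\hat g(\hat z_{m+i}-u_{i-\nu})-\hat g(\hat z_{m+i})-3K\rho_m(i)|u_{i-\nu}|-\frac{u_{i-\nu}^2}{\log m}\Big\}.$$
This is an estimated log-likelihood ratio with a penalty for the estimation error. As in Page's detector, we subtract a minimum over starting points:
$$\hat S_{\nu,\theta}(t)=Q_{\nu,\theta}(t)-\min_r\big\{Q_{\nu,\theta}\big(\nu-1+(2^r-1)L_\nu\big)-r\log2\big\}.$$
The minimum runs over those $r\ge0$ for which $2^r$ divides $\nu$ and $\nu-1+(2^r-1)L_\nu\le t$. The stopping time is
$$\tau^*=\min\Big\{t\ge1:\ \sum_{\nu\le t}\sum_{\theta\in\Theta_\nu}\frac{\exp \hat S_{\nu,\theta}(t)}{\nu L_\nu^5}\ge1\Big\}.\tag{2.3}$$
It does not involve $n$, $k$ or $\Delta$.

A *rule* is any stopping time $\tau$, possibly randomized, for which $\{\tau\le t\}$ is decided from $X_1,\dots,X_{m+t}$. It may use the true $\mu,\psi,f,\xi,\Delta$ and $n$, but not $k$. It has *level* $\alpha$ if $P_\infty(\tau<\infty)\le\alpha$, where $\alpha<1$ is fixed. Its delay and delay distribution are
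$$\delta_\tau=\tau-k+1,\qquad G_{\tau,k}(D)=P_k(\delta_\tau\le D\mid\tau\ge k).$$
"For almost all $k$" means uniformly over the dates in (A3) outside a set of $o(n)$ dates, which may depend on the rule. Such exceptions are unavoidable, because a rule can spend its whole level on a single date.

The optimal law is expressed through the log-likelihood ratio of the first $j$ observations after the change. Under $P_k$ it equals
$$S_j=\sum_{i=0}^{j-1}\big\{g(z_{m+k+i})-g(z_{m+k+i}+s_i)\big\}.$$
Define
$$R_j=\max_{0\le h\le j}\big\{S_j-S_h+\log\min(h+1,n)\big\},\qquad T(x)=\min\{j\ge0:R_j\ge x\}.\tag{2.4}$$
Equivalently, $R_0=0$ and
$$R_j=\max\{R_{j-1}+S_j-S_{j-1},\ \log\min(j+1,n)\}.$$
The law of $(R_j)$ does not depend on $k$.

**Theorem 2.1.** *Let (A1)–(A4) and (2.2) hold.*

*(a) $P_\infty(\tau^*<\infty)\to0$.*

*(b) Let $D_m\le n^{1-c}$ for some $c>0$, and suppose that (A5) holds or that $f$ is normal. Then every sequence of rules $\tau$ of level $\alpha$ satisfies, for almost all $k$,*
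$$G_{\tau,k}(D)\le G_{\tau^*,k}(D)+o(1)\qquad\text{uniformly in }1\le D\le D_m.$$

*(c) Let $D_m\le n^{1-c}$ for some $c>0$, and let (A5) hold. Then, for almost all $k$,*
$$G_{\tau^*,k}(D)=P(R_D\ge\log n)+o(1)\qquad\text{uniformly in }1\le D\le D_m.$$
*The inequality "$\ge$" holds uniformly over all $k$ in (A3).*

The next result compares the stopping times on the same sample path. It does not require $D_m\le n^{1-c}$. Put
$$T^-=T(\ell-6\log\ell),\qquad T^+=T(\ell+14\log\ell).$$

**Theorem 2.2.** *(a) Let (A1)–(A3) hold. There is a constant $C$ such that, for all large $m$ and every rule $\tau$,*
$$P_k(1\le\delta_\tau<T^-)\le C/\ell$$
*for all but at most $n/\ell$ dates $k$.*

*(b) Let (A1)–(A5) and (2.2) hold. Then, uniformly over all $k$ in (A3),*
$$P_k(T^+\le D_m,\ \delta_{\tau^*}>T^+)\to0 .$$

The floor can be understood as follows. A search over $n$ dates costs $\log n$ units of evidence. If the first $h$ observations after the change are discarded, the rest of a smooth signature hardly changes under shifts somewhat smaller than $h$. Only about $n/h$ dates then need to be searched. One loses $S_h$ and saves $\log h$. Part (a) says that nothing essentially better than this exchange is possible, for any bounded signature.

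The optimal law does not depend on $\alpha$, and estimation does not affect it. For signatures violating (A5) with non-normal innovations we have the lower bound, but we do not prove optimality of $\tau^*$. Conditionally heteroskedastic errors and bounded dates $k$ are not covered.

## 3 Limit laws in some fractional models

Consider the ARFIMA filter
$$\psi(x)=(1-x)^{-d}b(x),\qquad 0\le d\le1/2.\tag{3.1}$$
Here $b$ is a fixed ratio of polynomials that have constant term one and no zeros in the closed unit disc. The case $d=0$ gives ARMA errors, and $d=1/2$ gives $1/f$ noise. Let $\vartheta$ collect $d$ and the polynomial coefficients.

**Proposition 3.1.** *The filter (3.1) satisfies (A5). Suppose further that:*

- *(A1) holds, $Ez_1=0$, and $Ee^{c|z_1|}<\infty$ for some $c>0$;*
- *either $\xi=0$, or $d<1/2$ and $(\varepsilon_i)$ is the stationary solution;*
- *an estimate with $\hat\vartheta-\vartheta=O_P(m^{-1/2})$ is available from the training sample.*

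*Let $\hat\varphi$ be the plug-in filter and $\hat\mu$ the training mean. Among the densities satisfying (A1), let $\hat f$ minimize, up to $1/m$, the $L^1$ distance between $\hat F$ and the empirical distribution function of $\hat z_1,\dots,\hat z_m$. Then (A4) holds with*
$$\rho_m(t)=m^{-1/2}(\log(m+t))^4(m+t)^{m^{-1/3}}.$$

For increasing functions $U_m$, we say that $U_m(\delta)$ has the *optimal limit* $Y$ if the following two statements hold.

1. For almost all $k$, the law of $U_m(\delta_{\tau^*})$ given $\tau^*\ge k$ converges weakly to that of $Y$.
2. Every sequence of rules of level $\alpha$ satisfies, for almost all $k$ and all real $y$,
$$\limsup P_k(U_m(\delta_\tau)\le y\mid\tau\ge k)\le P(Y\le y).$$

Write $e(j)=ES_j$ for the Kullback–Leibler information.

**Theorem 3.2.** *Let $n=\lfloor m^\beta\rfloor$ with $0<\beta<1$. Let (A1)–(A4) hold with $\rho_m(m)\le m^{-1/2+o(1)}$.*

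*(a) Assume (3.1) with $d<1/2$, and let $\Delta$ be fixed. For $d>0$ put $\sigma^2=2$. For $d=0$ let $\sigma^2$ be the variance of $g(z_1)-g(z_1+\Delta/b(1))$ divided by its mean. Put*
$$A_m=\min\{j:e(j)\ge\ell\}\asymp\ell^{1/(1-2d)},\qquad B_m=\frac{\sigma A_m}{(1-2d)\sqrt\ell}.$$
*Then $(\delta-A_m)/B_m$ has a standard normal optimal limit.*

*(b) Assume (3.1) with $d=1/2$, and let $|\Delta|$ be bounded away from zero. Put*
$$\kappa_m=\frac{I\Delta^2}{2\pi b(1)^2},\qquad \eta_m=(\kappa_m-1)\sqrt{\ell/2}.$$

- *(I) If $\eta_m\to\infty$, then $(\kappa_m\log\delta-\ell)/\sqrt{2\ell}$ has a standard normal optimal limit.*
- *(II) If $\eta_m\to\eta\in\mathbb R$, then $(\log\delta-\ell)/\sqrt{2\ell}$ has the optimal limit $-\sup_{0\le t\le1}(W(t)+\eta t)$.*
- *(III) If $\eta_m\to-\infty$, then $(\log\delta-\ell)/\sqrt{2\ell}$ has the optimal limit $0$.*

*(c) Let $\psi(x)=(1-(1-\lambda)x)^{-1/2}$ with $\lambda=n^{-\gamma}$ and $0<\gamma<1$. Let $I\Delta^2=2\pi$. Then*
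$$\frac{\pi\lambda\delta-(1-\gamma)\ell}{\sqrt{2\ell}}\quad\text{has the optimal limit}\quad-\sup_{1-\gamma\le t\le1}W(t).$$

Part (a), part (b)(II) with $\eta=0$, and part (c) together produce the whole family (1.1). In Fremdt (2014) the supremum arises from observations before the change. Here it arises from the choice of how many observations after the change to discard.

These results are asymptotic. The constants in (2.3) were chosen to keep the proofs short, and we make no claim about small samples.

## Appendix A: Proofs of Theorems 2.1 and 2.2

We repeatedly use Ville's inequality: a nonnegative supermartingale $M$ satisfies $P(\sup_tM_t\ge y)\le EM_0/y$. The letter $z$ denotes a variable with density $f$, and $\zeta(u)=g(z)-g(z+u)$. Note that $Ee^{-\zeta(u)}=1$, so $e^{-S_j}$ is a martingale. Throughout, $m$ is large.

**Lemma A.1.** *Let (A1) hold.*

*a) $|g(y+u+v)-g(y+u)-g(y+v)+g(y)|\le K|uv|$. Consequently,*
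$$\int \frac{f(y-u)f(y-v)}{f(y)}\,dy\le e^{K|uv|}.$$

*b) $Ee^{ug'(z)}\le e^{Ku^2/2}$ for all $u$. In particular, $Eg'(z)=0$, $I\le K$ and $\|f''\|_1\le2K$.*

*c) There is $c_0>0$ with $Ee^{-\zeta(u)/2}\le e^{-c_0u^2}$ for $|u|\le K$.*

*d) For $|u|\le K$,*
$$E\zeta(u)=\tfrac12Iu^2+O(|u|^3),\qquad \operatorname{Var}\zeta(u)=Iu^2+O(|u|^3),\qquad E|\zeta(u)|^3=O(|u|^3),$$
*and $E\zeta(u)\asymp\operatorname{Var}\zeta(u)\asymp u^2$.*

**Proof.** a) Integrate the Lipschitz bound for $g'$. The integrand in the second claim is then at most $e^{K|uv|}f(y-u-v)$.

b) We have $1=Ee^{g(z+u)-g(z)}\ge Ee^{ug'(z)-Ku^2/2}$. Also, $|f''|\le(K+g'^2)f$ almost everywhere.

c) The expectation equals $\int\sqrt{f(y)f(y+u)}\,dy$. By Plancherel's theorem this is $\int\cos(u\omega)p(\omega)\,d\omega$ for a probability density $p$. The function $u^{-2}\int(1-\cos u\omega)p(\omega)\,d\omega$ is positive and continuous for $u\ne0$. By Fatou's lemma it has a positive lower limit at zero.

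d) We have $|\zeta(u)+ug'(z)|\le Ku^2/2$. Together with b), this gives the variance and the third moment. Expanding $Ee^{-\zeta(u)}=1$ gives the mean. Part c) and Jensen's inequality give $E\zeta(u)\ge2c_0u^2$. Finally, the variance is continuous in $u$. It is positive for $u\neq0$, since a constant $\zeta(u)$ would have to vanish. ∎

Define
$$Y_t=\sum_{j<m+t}\varphi_j(X_{m+t-j}-\mu-\xi_{m+t-j}),\qquad t\geq1.$$
Under $P_k$ we have $Y_t=z_{m+t}+s_{t-k}$. Let $\mathcal F_t$ be generated by $\xi$, $z_1,\dots,z_m$, any randomization, and $Y_1,\dots,Y_t$. Every rule is an $(\mathcal F_t)$-stopping time. On $\mathcal F_t$,
$$\frac{dP_\nu}{dP_\infty}=\Lambda_{\nu,t}=\prod_{i=1}^t\frac{f(Y_i-s_{i-\nu})}{f(Y_i)} .$$

Put $V(j)=\sum_{i<j}s_i^2$, and let $J\le\infty$ be the first $j$ with $V(j)\ge3\ell/c_0$. By (A2), Lemma A.1 c) and Markov's inequality,
$$V(J)=O(\ell),\qquad\text{and}\qquad P(S_J<3\ell)\le1/n\ \text{ if }J<\infty.\tag{A.1}$$
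For a finite $N\le J$, to be chosen in each proof, set
$$Z_t=\sum_{1\le\nu\le n,\ t-N<\nu\le t}\Lambda_{\nu,t}.$$

**Lemma A.2.** *For every rule $\tau$, all but at most $n/\ell$ dates $k\le n$ satisfy*
$$P_k(k\le\tau<k+N,\ Z_\tau\le n/\ell^2)\le1/\ell .$$

**Proof.** Change the measure on each event $\{\tau=t\}$. The sum of these probabilities over $k\le n$ then equals $E_\infty[Z_\tau;\ \tau<\infty,\ Z_\tau\le n/\ell^2]$. This is at most $n/\ell^2$. ∎

**Proof of Theorem 2.2 (a).** Let $x=\ell-6\log\ell$ and $N=\min(J,\lceil e^x\rceil)$. Then $N<n$, and $R_N\ge\max(S_N,\log(N+1))$. Hence $P(T^->N)\le1/n$ by (A.1).

Fix $k$. Neither the variables $Z_t$ with $k\le t<k+N$ nor their $P_k$-law involve $s_j$ for $j\ge N$. We therefore set these $s_j$ to zero. Only dates $\nu$ with $|\nu-k|<N$ occur in these $Z_t$.

*Step 1: few dates overlap the beginning of the signature.* For such $\nu$ and $0\le h\le N$, put
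$$O_h(\nu)=\sum_{j<h}|s_j|\,|s_{j+k-\nu}|.$$
Let $h_\nu$ be the largest $h\le N$ with $O_h(\nu)\le1$. By Young's convolution inequality and the Cauchy–Schwarz inequality,
$$\sum_\nu O_h(\nu)^2\le\Big(\sum_{j<h}|s_j|\Big)^2V(N)\le hV(N)^2 .$$
Thus, for $1\le h\le N$, at most $hV(N)^2$ dates have $h_\nu+1\le h$. There are fewer than $2N$ dates in total. It follows that the $i$-th smallest of the numbers $h_\nu+1$ is at least $i/(V(N)^2+2)$. Therefore
$$\sum_\nu\frac1{h_\nu+1}\le(V(N)^2+2)(1+\log 2N)=O(\ell^3).\tag{A.2}$$

*Step 2: comparison with the true date.* Define
$$M_{\nu,t}=\Lambda_{\nu,t}\prod_{i=k+h_\nu}^t\frac{f(Y_i)}{f(Y_i-s_{i-k})}.$$
Under $P_k$ this is a product of independent factors, one for each $i\le t$. The factors with $i<k$ or $i\ge k+h_\nu$ have mean one. By Lemma A.1 a), each remaining factor has mean at most $\exp(K|s_{i-k}s_{i-\nu}|)$.

Since $O_{h_\nu}(\nu)\le1$, the process $M_{\nu,t}$ is bounded by $e^K$ times a nonnegative martingale with mean one. By (A.2) and Ville's inequality, with probability $1-O(1/\ell)$,
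$$\sum_\nu\frac{M_{\nu,t}}{h_\nu+1}\le\frac{\ell^4}3\qquad\text{for all }t<k+N.\tag{A.3}$$

*Step 3: conclusion.* Let $t=k+j-1$ with $1\le j<T^-\le N$. If $h_\nu\le j$, then
$$(h_\nu+1)\frac{\Lambda_{\nu,t}}{M_{\nu,t}}=(h_\nu+1)e^{S_j-S_{h_\nu}}\le e^{R_j}<e^x.$$
If $h_\nu>j$, the left side equals $h_\nu+1\le N+1\le3e^x$. On the event (A.3) we therefore have $Z_t\le e^x\ell^4=n/\ell^2$.

So, apart from an event of probability $O(1/\ell)$, the event $\{1\le\delta_\tau<T^-\}$ is contained in the event of Lemma A.2. ∎

We turn to $\tau^*$. Let $\Omega$ be the event in (A4). Let $\Omega_0\in\mathcal F_0$ be the event that its first two bounds hold. Put $\chi=\hat g-g$. In the next lemma $\hat g$ is held fixed, and expectations refer to $z$.

**Lemma A.3.** *Let (A1) and (A4) hold. On $\Omega_0$, for $|u|,|v|\le2K$,*
$$\log Ee^{\chi(z+u)-\chi(z+v)}\le2K\rho_m(0)|u-v|+\frac{u^2+v^2}{\log m}.$$

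**Proof.** Write $\rho=\rho_m(0)$. By Lemma A.1 b), the score $\hat f'/\hat f$ is centred and sub-Gaussian under $\hat f$. As $B^2=(\log m)^{4/3}$, this gives $\int|\hat g'\hat f-\hat f'|\le1/m$. Since $\hat g'$ is bounded and $K$-Lipschitz, integration by parts yields
$$|E\chi'(z)|=|E\hat g'(z)|\le\frac1m+K\int|\hat F-F|\le2K\rho.\tag{A.4}$$

The Landau–Kolmogorov inequality in $L^1(\mathbb R)$ (Stein, 1957) states that
$$\|H^{(j)}\|_1\le C\|H\|_1^{1-j/3}\|H'''\|_1^{j/3},\qquad j=1,2.$$
Apply it to $H=\hat F-F$, for which $\|H'''\|_1\le4K$. We obtain
$$E|\chi'(z)|=\int|\hat g'f-f'|\le B\|f-\hat f\|_1+\frac1m+\|\hat f'-f'\|_1=O(B\rho^{1/3}).$$

Put $A(y)=\exp\{C(1+B+|g'(y)|)\}$, with $C$ large and depending only on $K$. Then $|\chi'|\le A$, and for $|w|\le2K$,
$$\frac{f(y-w)}{f(y)}\le A(y),\qquad\Big|\frac{f(y-w)}{f(y)}-1\Big|\le|w|A(y).$$
Every moment of $A(z)$ is $m^{o(1)}$. Hence
$$\omega:=E|\chi'(z)|A(z)^3\le\big(E|\chi'(z)|\big)^{1/2}\big(EA(z)^7\big)^{1/2}=o(1/\log m).$$

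Let $X=\int_v^u\chi'(z+w)\,dw$. By (A.4), $|E\chi'(z+w)|\le2K\rho+|w|\omega$. Therefore
$$|EX|\le2K\rho|u-v|+\omega(u^2+v^2)/2.$$
The Lipschitz property of $g'$ gives $e^{|X|}\le A(z+w)$ for every $|w|\le2K$. Consequently
$$EX^2e^{|X|}\le(u-v)^2\sup_{|w|\le2K}E\big[\chi'(z+w)^2A(z+w)\big]\le(u-v)^2\omega .$$
The claim follows from $e^X\le1+X+X^2e^{|X|}$. ∎

**Proof of Theorem 2.1 (a).** The first inequality of Lemma A.1 a) also holds for $\hat g$. So, under $P_\infty$ and on $\Omega$, the summand of $Q_{\nu,\theta}$ at time $i$ is at most
$$\hat g(z_{m+i}-u)-\hat g(z_{m+i})-2K\rho_m(0)|u|-u^2/\log m,\qquad u=u_{i-\nu}.$$
A change of variable gives $Ee^{\hat g(z-u)-\hat g(z)}=Ee^{\chi(z)-\chi(z+u)}$. By Lemma A.3, on $\Omega_0$ the exponential of the displayed expression has conditional mean at most one.

Bound the maximum over $r$ in $\exp\hat S_{\nu,\theta}$ by a sum, and give each product the value one before its starting time. On $\Omega$, the statistic in (2.3) is then bounded by a process which, on $\Omega_0$, is a nonnegative supermartingale with initial value
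$$\sum_{\nu\ge1}\ \sum_{r:\,2^r\mid\nu}\frac{2^r|\Theta_\nu|}{\nu L_\nu^5}.$$
We have $|\Theta_\nu|\le6L_\nu^2$. For each $r\le i$, the interval $[2^i,2^{i+1})$ contains $2^{i-r}$ multiples of $2^r$. The initial value is therefore at most
$$\sum_{i\ge0}\frac{6(i+1)}{\max(\log m,\,i\log2)^3}=O(1/\log m).$$
Ville's inequality and $P(\Omega)\to1$ finish the proof. ∎

For $r\ge0$ with $2^r\le k$, let $\nu_r$ be the least multiple of $2^r$ with $\nu_r\ge k$. Put
$$q_r=\nu_r-k,\qquad j_r=q_r+(2^r-1)L_{\nu_r},\qquad L=L_{2n}=O(\ell).$$
Then $\nu_r<2n$, $\nu_0=k$ and $j_0=0$. Moreover,
$$q_r\log m\le j_r\le(2^r-1)(L+1).\tag{A.5}$$
Choose $\theta_r\in\Theta_{\nu_r}$ with $1-1/\log m\le\theta_r/\Delta\le1$, which is possible by (A2).

**Lemma A.4.** *Let (A1)–(A4) and (2.2) hold, and let $N=\min(J,D_m)$. With $P_k$-probability tending to one uniformly in $k$, the inequalities*
$$Q_{\nu_r,\theta_r}(k+j-1)-Q_{\nu_r,\theta_r}(k+j_r-1)\ge S_j-S_{j_r}-5\log\ell,\qquad j_r\le j\le N,$$
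*hold for $r=0$. Under (A5) they hold simultaneously for all $r$.*

**Proof.** Fix $r$ with $j_r<N$. Put $\rho=\rho_m(n+D_m)$ and $w_i=[\theta_r\hat a_{i-q_r}]_K$. Norms refer to the indices $j_r\le i<N$.

Truncation cannot increase the distance to $s_i$. Hence, on $\Omega_0$,
$$\|w-s\|_2\le K\rho\sqrt N+\frac{\sqrt{V(N)}}{\log m}+\Big(\sum_{i=j_r}^{N-1}(s_{i-q_r}-s_i)^2\Big)^{1/2}=O(1).$$
Here the last sum vanishes if $q_r=0$. Otherwise it is at most $K'V(N)/\log m$, by (A5) and (A.5). It follows, using (2.2) again, that
$$\|w\|_2^2=O(\ell),\qquad\rho\|w\|_1\le\rho\sqrt N\|w\|_2=O(1).\tag{A.6}$$

At time $k+i$, write $z=z_{m+k+i}$. The residual equals $\hat z^0_{m+k+i}+\Delta\hat a_i$. On $\Omega$ it differs from $z+s_i$ by at most $(1+K)\rho$. The summand of $Q_{\nu_r,\theta_r}$ is therefore at least
$$\hat g(z+s_i-w_i)-\hat g(z+s_i)-C\rho|w_i|-w_i^2/\log m.$$
By (A.6), the last two terms have sum $O(1)$. By Lemma A.1 a),
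$$\hat g(z+s_i-w_i)-\hat g(z+s_i)\ge(S_{i+1}-S_i)-E_i-E_i'-K(s_i-w_i)^2,$$
where
$$E_i=g(z-s_i+w_i)-g(z),\qquad E_i'=\chi(z+s_i)-\chi(z+s_i-w_i).$$

Condition on $\mathcal F_0$. The variables $e^{E_i}$ are independent with mean one. The variables $e^{E_i'}$ are also independent. By Lemma A.3 and (A.6), all partial products of their means are $O(1)$.

By Ville's inequality, all partial sums of the $E_i$ and of the $E_i'$ from $j_r$ on are at most $2\log\ell$, except with probability $O(\ell^{-2})$. There are $O(\ell)$ values of $r$. The total loss is $4\log\ell+O(1)\le5\log\ell$. ∎

**Proof of Theorem 2.2 (b).** Let $N=\min(J,D_m)$. By (A.1), $P(N<T^+\le D_m)\le1/n$. By Ville's inequality, with probability $1-O(1/\ell)$,
$$S_h-S_{j_r}\ge-2\log\ell\qquad\text{for all }r\text{ and all }h\ge j_r.$$
Work on this event and on the event of Lemma A.4. Suppose that $j=T^+\le N$, and let $h$ attain the maximum in (2.4).

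Take the largest $r\ge0$ with $(2^r-1)(L+1)\le\min(h,k-1)$. Then $2^r\le k$, and $j_r\le h$ by (A.5). Maximality of $r$ gives
$$\min(h+1,n)\le2\min(h+1,k)\le2^{r+2}(L+1).$$

At time $t=k+j-1$ we have $\nu_r\le t$, and $r$ is admissible in the definition of $\hat S_{\nu_r,\theta_r}(t)$. Thus
$$\hat S_{\nu_r,\theta_r}(t)\ge S_j-S_h-7\log\ell+r\log2\ge R_j-8\log\ell-O(1)\ge\ell+6\log\ell-O(1).$$
This exceeds $\log(\nu_rL_{\nu_r}^5)=\ell+5\log\ell+O(1)$. Hence $\tau^*\le t$. ∎

To pass from Theorem 2.2 to distribution functions, we show that the gap between the two levels does not matter.

**Lemma A.5.** *Let (A1)–(A3) hold and let $c>0$. Uniformly in $1\leq D\le n^{1-c}$,*
$$P(T^\pm\le D)=P(R_D\ge\ell)+O(\ell^{-1/2}\log\ell).$$

**Proof.** On $\{T^-\le D\}$ we have $R_D\ge R_{T^-}+S_D-S_{T^-}$. Conditionally on the past at time $T^-$, the increment is below $-\log\ell$ with probability at most $1/\ell$. Therefore
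$$P(R_D\ge\ell+14\log\ell)\le P(T^+\le D)\le P(T^-\le D)\le P(R_D\ge\ell-7\log\ell)+1/\ell .$$
It remains to bound $P(|R_D-\ell|\le14\log\ell)$.

Let $D'$ be the least $j\geq0$ with $e(D)-e(j)\le c\ell/4$. By Lemma A.1 d) and Kolmogorov's inequality, with probability $1-O(1/\ell)$,
$$\max_{D'\le h\le D}(S_D-S_h)\le c\ell/2.$$
On this event, the terms with $h\ge D'$ in the definition of $R_D$ are at most $(1-c/2)\ell+1$. So $|R_D-\ell|\le14\log\ell$ forces $D'>0$ and $R_D=R_{D'}+(S_D-S_{D'})$.

The increments of $e$ are bounded, so $D'>0$ implies $e(D)-e(D')=c\ell/4+O(1)$. The sum $S_D-S_{D'}$ is independent of $R_{D'}$. Its variance is of exact order $\ell$, and the third absolute central moments of its terms add up to $O(\ell)$. By the Berry–Esseen theorem, it lies in any given interval of length $28\log\ell$ with probability $O(\ell^{-1/2}\log\ell)$. ∎

**Proof of Theorem 2.1 (b) and (c) under (A5).** Under $P_k$, the event $\{\tau\ge k\}$ is independent of $T^-$ and has probability at least $1-\alpha$. Theorem 2.2 (a) thus gives, for almost all $k$ and uniformly in $D$,
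$$G_{\tau,k}(D)\le P(T^-\le D)+o(1).\tag{A.7}$$
By Theorem 2.1 (a), this also applies to $\tau^*$. Theorems 2.1 (a) and 2.2 (b) give, uniformly in $k$ and $D\le D_m$,
$$G_{\tau^*,k}(D)\ge P(T^+\le D)-o(1).\tag{A.8}$$
Now apply Lemma A.5. ∎

**Proof of Theorem 2.1 (b) for normal $f$.** Let $N=\min(J,D_m)$. If $J\le D_m$, then (A.1) and Lemma A.4 with $r=0$ give $P_k(\delta_{\tau^*}\le J)\to1$. It therefore suffices to treat $D\le N$. Regard
$$\Gamma_D=\max_{k\le t<k+D}\log Z_t$$
as a function of $Y=(Y_i)_{k-N<i<k+N}$.

*Step 1: the competing rule.* The event $\{\tau>k-N\}$ is independent of $\Gamma_D$. By Lemma A.2, for almost all $k$,
$$P_k(1\le\delta_\tau\le D)\le P_\infty(\tau>k-N)\,P_k(\Gamma_D>\ell-2\log\ell)+1/\ell .$$
Moreover, $\sum_kP_\infty(k-N<\tau<k)\le N=o(n)$. Hence, for almost all $k$,
$$G_{\tau,k}(D)\le P_k(\Gamma_D>\ell-2\log\ell)+o(1).$$

*Step 2: raising the level.* Each $\log\Lambda_{\nu,t}$ is affine in $Y$, so $\Gamma_D$ is convex. Under $P_k$, write $Y=\mathbf z+\mathbf s$ for the decomposition into noise and signal. By Ville's inequality, $\Gamma_D(\mathbf z)\le\log(2N\ell)$ with probability at least $1-1/\ell$.

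Suppose that this holds and that $\Gamma_D(\mathbf z+\mathbf s)>\ell-2\log\ell$. Since $N\le n^{1-c}$, the two values differ by at least $c\ell/2$. With $\epsilon=28\log\ell/(c\ell)$, convexity gives
$$\Gamma_D(\mathbf z+(1+\epsilon)\mathbf s)\ge\Gamma_D(\mathbf z+\mathbf s)+\epsilon c\ell/2>\ell+12\log\ell .$$
The laws of $\mathbf z+\mathbf s$ and $\mathbf z+(1+\epsilon)\mathbf s$ have total variation distance $O(\epsilon\sqrt{V(N)})=o(1)$. Put $\tau^\circ=\min\{t:Z_t>n\ell^{12}\}$. We conclude that, for almost all $k$,
$$G_{\tau,k}(D)\le P_k(\Gamma_D>\ell+12\log\ell)+o(1)\le P_k(\tau^\circ<k+D)+o(1).$$

*Step 3: comparison of $\tau^*$ with $\tau^\circ$.* The process $Z_t$ is bounded by the $P_\infty$-martingale $\sum_{\nu\le n}\Lambda_{\nu,t}$, which has mean $n$. Hence
$$P_k(\tau^\circ<k)\le P_\infty(\tau^\circ<\infty)\le\ell^{-12}.$$
Let $\mathcal B_k\in\mathcal F_{\tau^\circ}$ be the event that
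$$k\le\tau^\circ<k+N,\qquad\tau^*>\tau^\circ,\qquad\Lambda_{k,\tau^\circ}\le\ell^5\max_{\theta\in\Theta_k}e^{Q_{k,\theta}(\tau^\circ)}.$$
Since $\hat S_{k,\theta}\ge Q_{k,\theta}$, definition (2.3) gives $\sum_{k\le n}\Lambda_{k,\tau^\circ}1_{\mathcal B_k}\le\ell^5nL_n^5$. A change of measure yields
$$\sum_{k\le n}P_k(\mathcal B_k)\le\ell^5nL_n^5\,P_\infty(\tau^\circ<\infty)=O(n/\ell^2).$$

By Lemma A.4 with $r=0$, the first condition in $\mathcal B_k$ implies the third, except on an event of probability $o(1)$. Hence, for almost all $k$ and uniformly in $D\le N$,
$$P_k(\tau^\circ<k+D)\le P_k(\tau^*<k+D)+o(1)=G_{\tau^*,k}(D)+o(1).\qquad∎$$

## Appendix B: Proofs of Proposition 3.1 and Theorem 3.2

Under (3.1), $a_j$ is the $j$-th coefficient of $(1-x)^{d-1}/b(x)$. The coefficients of $1/b$ decay geometrically, so Stirling's formula gives
$$a_j=\frac{j^{-d}}{b(1)\Gamma(1-d)}\big(1+O(1/j)\big),\qquad\varphi_j=O(j^{-1-d}).\tag{B.1}$$
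The bound $|a_j|\le C(j+1)^{-d}$ holds locally uniformly in $\vartheta$, also when $d$ is slightly outside $[0,1/2]$.

**Proof of Proposition 3.1.** If $q>h/2$, the inequality in (A5) holds with $K'=8$. If $q\le h/2$, its left side is $O(q^2h^{-1-2d})$ by (B.1), while $\sum_{j<N}a_j^2\ge C^{-1}h^{1-2d}$. This proves (A5).

*The filter.* Let $\|\cdot\|_{(N)}$ be the sum of the absolute values of the first $N$ coefficients of a power series. It is submultiplicative, and $\|\log(1-x)\|_{(N)}\le1+\log N$.

With probability tending to one, $|\hat\vartheta-\vartheta|\le m^{-1/2}\log m$. Cauchy's estimates then give $\|b/\hat b-1\|_{(N)}\le C|\hat\vartheta-\vartheta|$. Since $\hat\varphi\psi=(1-x)^{\hat d-d}\,b/\hat b$, we obtain for all $N\ge m$
$$\|\hat\varphi\psi-1\|_{(N)}\le Cr_N,\qquad r_N=m^{-1/2}(\log N)^2N^{m^{-1/3}}.$$
The sequence $\hat a-a$ is the convolution of the bounded sequence $a$ with the coefficients of $\hat\varphi\psi-1$. This proves the second bound in (A4).

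*The residuals.* Let $v_i=\sum_{j<i}\varphi_j\xi_{i-j}$. With power series acting by convolution,
$$\hat z_i^0-z_i=\big[(\hat\varphi\psi-1)(z+v)\big]_i+v_i+(\mu-\hat\mu)\hat a_{i-1}.\tag{B.2}$$
If $\xi=0$, then $v=0$. In the stationary case, $v_i=-\sum_{j\ge i}\varphi_j\varepsilon_{i-j}$.

For $d>0$, the covariance of $\varepsilon$ at lag $h$ is $O((1+h)^{2d-1})$. By (B.1), a block $N\le j<2N$ of the last sum has standard deviation $O(N^{-1/2})$. Summing over dyadic blocks gives $\operatorname{Var}v_i=O(1/i)$. For $d=0$ the same bound follows from geometric decay.

Each $v_i$ is a linear form in independent centred subexponential variables. By Bernstein's inequality and a union bound, with probability tending to one,
$$|z_i|\le C\log(m+i),\qquad|v_i|\le Ci^{-1/2}\log(m+i)\qquad\text{for all }i\ge1.$$
Further, $\hat\mu$ is unbiased with variance $O(m^{2d-1})$, so $|\hat\mu-\mu|\le m^{d-1/2}\log m$ with probability tending to one. Also, $|\hat a_{i-1}|\le Ci^{-\hat d}$.

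Thus (B.2) is $O(r_i\log i)$ for $i>m$, which proves the third bound in (A4). The same estimates show that the average of $|\hat z_i-z_i|$ over $i\le m$ is $O(r_m\log m)$.

*The density.* The expected $L^1$ distance between $F$ and the empirical distribution function of $z_1,\dots,z_m$ is at most $m^{-1/2}\int\sqrt{F(1-F)}$. Replacing the $z_i$ by the residuals adds at most the average just bounded. Since $f$ is a candidate in the minimization, the triangle inequality gives
$$\int|\hat F-F|=O_P(r_m\log m)=o_P(\rho_m(0)).\qquad∎$$

**Proof of Theorem 3.2.** Take $D_m=\lfloor m^{(1+\beta)/2}\rfloor$, which satisfies (2.2). Assumption (A5) holds by Proposition 3.1 in parts (a) and (b). In part (c) it follows from Remark 2.1 and the formula for $a_j$ below.

Inequalities (A.7) and (A.8) did not use the condition $D_m\le n^{1-c}$. It therefore suffices to prove the stated limits for $T=T(x)$, where $x=\ell+O(\log\ell)$. Each of these limits implies $\log T\le(1+o_P(1))\ell$, and hence $P(T\le D_m)\to1$.

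*Step 1: the information.* Let $J'$ be the first $j$ with $e(j)\ge2\ell$. Put $\sigma^2=2$ in parts (b) and (c).

In (a), (B.1) and Lemma A.1 d) show that $e(j+1)-e(j)\sim Cj^{-2d}$ for some $C>0$. In (b) they give
$$e(j)=\kappa_m\log(j+1)+O(1).$$

In (c), put $\varrho=1-\lambda$ and write $(1-x)^{1/2}=1-\sum_{i\ge1}p_ix^i$, where $p_i>0$. Then
$$a_j=1-\sum_{i\le j}p_i\varrho^i=\sqrt\lambda+\sum_{i>j}p_i\varrho^i ,$$
which is positive and decreasing. Let $\beta_j=\sum_{i>j}p_i=4^{-j}\binom{2j}j$. We have
$$\max(\beta_j,\sqrt\lambda)\le a_j\le\sqrt\lambda+\varrho^j\beta_j,\qquad\beta_j^2=\frac1{\pi(j+1)}+O\big((j+1)^{-2}\big),\qquad\sum_{j\geq0}\varrho^j\beta_j=\lambda^{-1/2}.$$
Hence
$$\sum_{i<j}a_i^2=\pi^{-1}\log\min(j+1,1/\lambda)+\lambda j+O(1).$$
In particular $J'=O(\ell/\lambda)$, and therefore $\sum_{i<J'}a_i^3=O(1)$. By Lemma A.1 d),
$$e(j)=\log\min(j+1,1/\lambda)+\pi\lambda j+O(1),\qquad j\le J'.\tag{B.3}$$

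*Step 2: a common expansion.* In all cases, $\operatorname{Var}S_j=\sigma^2e(j)+o(\ell)$ uniformly in $j\le J'$. The third absolute central moments of the increments add up to $O(\ell)$. By the functional central limit theorem for triangular arrays and Skorokhod's representation, we may assume that
$$\max_{j\le J'}\big|S_j-e(j)-\sigma\sqrt\ell\,W(e(j)/\ell)\big|=o_P(\sqrt\ell).\tag{B.4}$$
Write $R_j=S_j+H_j$, where
$$H_j=\max_{0\le h\le j}\{\log\min(h+1,n)-S_h\}$$
is nonnegative and nondecreasing in $j$.

Suppose that, for a finite random variable $Y$, we have $H_j=\sigma\sqrt\ell\,(Y+o_P(1))$ uniformly on the window $\{j:|e(j)-\ell|\le\ell^{2/3}\}$. Before this window, $R_j\le\ell-\ell^{2/3}+O_P(\sqrt\ell)$. Inside it,
$$R_j=e(j)+\sigma\sqrt\ell\,(W(1)+Y+o_P(1)).$$
Since $e$ has bounded increments, it follows that
$$e(T)=\ell-\sigma\sqrt\ell\,\big(W(1)+Y+o_P(1)\big).\tag{B.5}$$

*Step 3: part (a).* Here $\log J'=O(\log\ell)$, and $\sup_h(-S_h)=O_P(1)$ by Ville's inequality. So (B.5) holds with $Y=0$. By Step 1,
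$$e(\lfloor A_m+yB_m\rfloor)=\ell+y\sigma\sqrt\ell+o(\sqrt\ell)$$
for each real $y$. This gives the claim.

*Step 4: part (b).* We have $\log(h+1)-e(h)=-(1-1/\kappa_m)e(h)+O(1)$.

Under (I), $(1-1/\kappa_m)\sqrt\ell\to\infty$. By (B.4) and the continuity of $W$ at zero, $H_{J'}=o_P(\sqrt\ell)$. So (B.5) applies with $Y=0$.

Under (II), $(1-1/\kappa_m)\ell/\sqrt{2\ell}\to\eta$ and $e(n)/\ell\to1$. So (B.5) applies with $Y=\max_{0\le t\le1}(-\eta t-W(t))$. Dividing (B.5) by $\kappa_m$ gives
$$\frac{\log T-\ell}{\sqrt{2\ell}}=-\max_{0\le t\le1}\{W(1)-W(t)+\eta(1-t)\}+o_P(1).$$
Time reversal yields the stated law.

Under (III), $(1/\kappa_m-1)\sqrt\ell\to\infty$. For $j<n$, write $t_j=e(j)/\ell$. By (B.4),
$$R_j-\log(j+1)=\max_{h\le j}\Big\{\sqrt{2\ell}\,\big(W(t_j)-W(t_h)\big)-\Big(\frac1{\kappa_m}-1\Big)\ell\,(t_j-t_h)\Big\}+o_P(\sqrt\ell).$$
By uniform continuity of $W$, this is $o_P(\sqrt\ell)$ uniformly in $j<n$. Hence $\log T\ge\ell-o_P(\sqrt\ell)$.

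Conversely, fix $y>0$ and let $j=\lfloor ne^{y\sqrt\ell}\rfloor$. Then
$$R_j\ge\ell+S_j-S_n=\ell+\kappa_my\sqrt\ell+o_P(\sqrt\ell).$$
Since $\kappa_m$ is bounded away from zero, this exceeds $x$ with probability tending to one. Thus $\log T=\ell+o_P(\sqrt\ell)$.

*Step 5: part (c).* By (B.3), $\log(h+1)-e(h)=O(1)$ when $h+1\le1/\lambda$. For larger $h\le J'$,
$$\log(h+1)-e(h)\le-\tfrac12\big(e(h)-\gamma\ell\big)+O(1).$$
So (B.5) holds with $Y=\max_{0\le t\le\gamma}(-W(t))$. By (B.3), $e(T)=\gamma\ell+\pi\lambda T+O(1)$ with probability tending to one. Hence
$$\frac{\pi\lambda T-(1-\gamma)\ell}{\sqrt{2\ell}}=-\max_{0\le t\le\gamma}\{W(1)-W(t)\}+o_P(1).$$
Time reversal completes the proof. ∎

## References

Apley, D. W. and Shi, J. (1999). The GLRT for statistical process control of autocorrelated processes. *IIE Transactions* 31.

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.

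Aue, A., Dienes, C., Fremdt, S. and Steinebach, J. (2015). Reaction times of monitoring schemes for ARMA time series. *Bernoulli* 21.

Aue, A. and Horváth, L. (2004). Delay time in sequential detection of change. *Statist. Probab. Lett.* 67.

Bastian, P. and Kutta, T. (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.

Boniece, B. C., Horváth, L. and Trapani, L. (2025). Sequential monitoring for distributional changepoints using degenerate U-statistics. arXiv:2510.22368.

Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* 64.

Davis, B. and Monroe, I. (1984). Randomly started signals with white noise. *Ann. Probab.* 12.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

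Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* 167.

Fremdt, S. (2014). Asymptotic distribution of the delay time in Page's sequential procedure. *J. Statist. Plann. Inference* 145. arXiv:1308.1241.

Huang, A., Lee, J. and Xie, Y. (2026). A predictive framework for non-stationary change-point detection. arXiv:2612.45359.

Kirch, C. and Stoehr, C. (2022). Asymptotic delay times of sequential tests based on U-statistics for early and late change points. *J. Statist. Plann. Inference* 221.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.

Liang, Y., Tartakovsky, A. G. and Veeravalli, V. V. (2023). Quickest change detection with non-stationary post-change observations. *IEEE Trans. Inform. Theory* 69.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.

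Lyons, R. (1997). A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*. Springer.

Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. *Ann. Statist.* 14.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.

Roberts, S. W. (1966). A comparison of some control chart procedures. *Technometrics* 8.

Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8.

Stein, E. M. (1957). Functions of exponential type. *Ann. of Math.* 65.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.

Yu, Y., Madrid Padilla, O. H., Wang, D. and Rinaldo, A. (2023). A note on online change point detection. *Sequential Anal.* 42.
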